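\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Qn}{\mathcal{Q}_n}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rh}{\hat R_S}

\title{Only Rivals Count: Dimension-Free PAC-Bayes Generalization\\ and Calibration via Dirichlet Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dirichlet process (DP) posterior on the data distribution has been proposed as a route to generalization guarantees that ignore model size. The certificate proposed for this purpose is false, because a learner that memorizes its sample violates it. We prove that the DP posterior nevertheless yields such guarantees, for every hypothesis class, bounded loss and data distribution, with no sample splitting. Call $g$ a \emph{rival} of a trained hypothesis $\theta$ if the posterior cannot rule out that $g$ is about as good as $\theta$. First, the prior in the single-draw PAC-Bayes bound may be conditioned on the rivals of $\theta$, at the cost of a universal constant factor and a doubly logarithmic term. Second, the posterior is calibrated with no multiplicity correction. If a hypothesis is declared best whenever it beats each competitor by $\tau/n$ with posterior probability $1-\delta$, then the error probability is at most $2\delta+O(\tau^{-1/8})$, uniformly over all countable classes and sample sizes. The factor $2$ is optimal. Both results follow from a structural theorem: a hypothesis with few empirical near-ties belongs, with high probability, to a shortlist fixed before the data are seen. Our bound on the logarithm of the size of this shortlist is optimal up to a constant factor.
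\end{abstract}

\section{Introduction}

One would like to learn from the training sample alone whether a very large model has generalized, and whether the confidence attached to it is deserved. PAC-Bayes theory addresses the first question by comparing the law of the trained hypothesis with a prior chosen in advance. In an overparameterized class, almost all of the prior mass lies on hypotheses that the data reject at once, and the bound pays for all of them.

\citet{vash} proposed to answer both questions in data space. One draws a distribution $P$ from the DP posterior $\Qn$ and trains on $P$. Since $\Qn$ makes no reference to the model, one may hope that the resulting guarantees make no reference to its size.

\paragraph{Two Obstacles to Data-Space Guarantees.}
\begin{enumerate}
\item \textbf{Memorization.} A draw from $\Qn$ gives positive weight to every training point, so it hides nothing from the learner. The posterior can be certain of a hypothesis whose training error is $0$ and whose risk is almost $1$ (Proposition~\ref{prop:memo}). This refutes the main certificate of \citet{vash}.
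\item \textbf{Unreliable empirical geometry.} The posterior compares two hypotheses through the \emph{empirical} variance of their loss difference. A large class contains pairs that nearly agree on the sample and differ greatly off it. The usual remedy is uniform convergence of variances, which brings back the size of the class.
\end{enumerate}

\paragraph{Core Idea: Isolation Forces Predictability.}
Suppose that a hypothesis is significantly better on the sample than all but a few others, where each comparison is an ordinary studentized test with a margin of order $1/n$. We show that such a hypothesis could have been guessed without the sample. The second obstacle is removed by a transport argument: pairs with misleading empirical variance may be abundant, but they rarely both compete for the win.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Informal Statement of the Main Results (Theorems~\ref{thm:cert} and~\ref{thm:cal}).}
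\emph{Let $\mu$ be any prior, let $\theta\sim\rho_S$ be the output of any learner, and let $T(\theta)$ be the set of rivals of $\theta$ under the DP posterior, at a confidence level that matches the numerator below. With probability $1-\delta$, up to a doubly logarithmic term,}
\[
\kl\big(\Rh(\theta)\,\|\,R(\theta)\big)\;\lesssim\;\frac1n\left(\ln\frac{d\rho_S}{d\mu(\,\cdot\mid T(\theta))}(\theta)+\ln\frac1\delta\right).
\]
\emph{Moreover, in a countable class of any size, the probability that the posterior is $(1-\delta)$-confident in a wrong winner is at most $2\delta$, up to a term that vanishes as the required margin grows.}
}}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A shortlist theorem} (Theorem~\ref{thm:short}). Hypotheses with few empirical near-ties lie in a small set that does not depend on the sample. No assumption is made on the class.
\item \textbf{A PAC-Bayes certificate that counts only rivals} (Theorem~\ref{thm:cert}). Up to constants it is never worse than the classical bound, and it can be better by an arbitrarily large factor.
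\item \textbf{Calibration without multiplicity correction} (Theorem~\ref{thm:cal}). Rank verification theorems of this kind were known for parametric models. Ours is distribution-free, holds at every sample size, and allows infinitely many candidates.
\item \textbf{Matching lower bounds} (Proposition~\ref{prop:sharp}) for the size of the shortlist and for the factor $2$.
\end{enumerate}

\section{Formal Setting and the Memorization Dilemma}

\subsection{Learning Setup}

The sample $S=(z_1,\dots,z_n)$ is i.i.d.\ from an unknown law $\cD$ on a standard Borel space $\cZ$. Hypotheses range over a measurable space $\Theta$ with a $\sigma$-finite measure $\mu$ that does not depend on $S$. For example, $\mu$ may be a prior, Lebesgue measure on network weights, or counting measure on a countable class.

\begin{assumption}[Bounded Loss]
The loss $(h,z)\mapsto\ell_h(z)$ is jointly measurable and takes values in $[0,1]$.
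\end{assumption}

This is the only standing assumption. We write $P\ell_h=\int\ell_h\,dP$, $R(h)=\cD\ell_h$ and $\Rh(h)=\frac1n\sum_i\ell_h(z_i)$. The binary relative entropy is $\kl$, and $\bar\Phi$ is the standard normal tail. The letter $C$ denotes universal constants that may change from line to line.

For $\alpha>0$ and a base measure $F_0$, the posterior of the prior $\mathcal{DP}(\alpha,F_0)$ is the law $\Qn$ of
\begin{equation}\label{eq:dp}
P=\frac{w_0P_0+\sum_{i=1}^n w_i\delta_{z_i}}{w_0+\sum_{i=1}^n w_i},
\end{equation}
where $w_1,\dots,w_n\sim\mathrm{Exp}(1)$, $w_0\sim\mathrm{Gamma}(\alpha,1)$ and $P_0\sim\mathcal{DP}(\alpha,F_0)$ are independent \citep{ferguson}. We also allow $\alpha=0$ with $w_0=0$, which is the Bayesian bootstrap \citep{rubin}. A learning map $\mathcal A$ pushes $\Qn$ forward to a law $\pi_n=\mathcal A_\#\Qn$ on $\Theta$.

\subsection{The Classical Single-Draw Bound}

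A randomized learner is a kernel $S\mapsto\rho_S$ with a jointly measurable density $r_S=d\rho_S/d\mu$. On a countable class with counting measure, every learner has such a density, including $\pi_n$ and every deterministic rule. If $\mu$ is a probability measure, then with probability at least $1-\delta$ over $S$ and $\theta\sim\rho_S$,
\begin{equation}\label{eq:classical}
\kl\big(\Rh(\theta)\,\|\,R(\theta)\big)\le\frac{\ln r_S(\theta)+\ln(2\sqrt n/\delta)}{n}
\end{equation}
\citep{blanchard,catoni,rivasplata}. For a deterministic learner and a uniform prior on $M$ hypotheses, $\ln r_S(\theta)=\ln M$ whatever the data look like.

\subsection{Memorization in Data Space}

Theorem~4 of \citet{vash} asserts a PAC-Bayes bound for $\pi_n$ whose complexity term is the divergence between the DP posterior and prior, projected on an arbitrary finite partition of $\cZ$.

\begin{proposition}[Posterior Certainty Does Not Imply Generalization]\label{prop:memo}
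For all $n\ge1$, $\alpha\ge0$ and $\eta\in(0,1/2)$ there are $\cD$, $F_0$ and a finite class for which the following holds with probability at least $1-\eta$. A single hypothesis $h$ is the unique minimizer of $g\mapsto P\ell_g$ for $\Qn$-almost every $P$, and
\[
\Rh(h)=0,\qquad R(h)\ge1-\eta,\qquad \min_gR(g)=1/2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:memo}.

\paragraph{Interpretation.}
The one-cell partition has zero divergence, so the asserted bound would force $R(h)=O(\sqrt{\ln n/n})$ in this example. The error is that projecting on a partition can only decrease a divergence, while the argument needs an upper bound. The example also suggests a repair. The memorizer wins only narrowly, against a huge number of hypotheses that differ from it on one training point. This weakness is visible in the sample.

\section{Rivals: Comparing Hypotheses in Data Space}

For $h,g\in\Theta$ put $a_{hg}=\ell_g-\ell_h$, a function with values in $[-1,1]$.

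\begin{definition}[Beating and Isolation]
Let $\zeta,t\ge0$. The hypothesis $h$ \emph{$(\zeta,t)$-beats} $g$ on $S$ if
\begin{equation}\label{eq:beat}
\sum_{i=1}^na_{hg}(z_i)>\zeta\Big(\sum_{i=1}^na_{hg}(z_i)^2\Big)^{1/2}+t .
\end{equation}
Let $U_{\zeta,t}(h)$ be the set of hypotheses that $h$ does not beat. It contains $h$. We call $h$ \emph{$\kappa$-isolated} if $\mu(U_{\zeta,t}(h))\le\kappa$.
\end{definition}

Inequality~\eqref{eq:beat} is the self-normalized paired test with critical value $\zeta$, with an extra margin $t/n$ in empirical risk.

\begin{definition}[Rivals]
The rivals of $h$ at level $K$ are
\[
T_K(h)=\Big\{g\in\Theta:\ \Qn\Big(P\ell_g\le P\ell_h+\frac{10^4(K+\alpha)}{n}\Big)\ge e^{-K}\Big\}.
\]
\end{definition}

Both sets are determined by the training losses and the DP prior. The next lemma says that the posterior does not dismiss a hypothesis that survives the paired test.

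\begin{lemma}[Posterior Lower Tails]\label{lem:dp}
For every sample and every $h$:
\begin{enumerate}
\item[(i)] If $K\ge100$, then $U_{\sqrt K/3,\,420K}(h)\subseteq T_K(h)$.
\item[(ii)] If $\zeta\ge0$, $\tau>0$ and $g\in U_{\zeta,\tau/8}(h)$, then
$\Qn(P\ell_g\le P\ell_h+\tau/n)\ge\bar\Phi(\zeta)-C\sqrt{(1+\alpha)/\tau}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:dp}.

\section{Dimension-Free Generalization and Calibration Theory}

\subsection{The Shortlist Theorem}

\begin{theorem}[Isolated Hypotheses Lie on a Fixed Shortlist]\label{thm:short}
Let $\zeta,\kappa>0$, $\Lambda\ge\max\{1,\zeta^2,\ln(1/\zeta)\}$ and $t\ge210\Lambda$. For every $n$ and $\cD$ there is a measurable set $\Theta^*\subseteq\Theta$, not depending on $S$, such that
\begin{equation}\label{eq:short}
\mu(\Theta^*)\le\kappa\exp\Big(\frac{C\Lambda^2}{\zeta^2}\Big)
\qquad\text{and}\qquad
\E\,\mu\big\{h\notin\Theta^*:\ \mu(U_{\zeta,t}(h))\le\kappa\big\}\le\kappa e^{-\Lambda}.
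\end{equation}
\end{theorem}

Take counting measure and $\kappa=1$. Then, except with probability $e^{-\Lambda}$, a hypothesis that beats all others belongs to a fixed list of length $\exp(C\Lambda^2/\zeta^2)$. This length depends on neither the class nor the sample size.

\begin{proof}[Proof Sketch]
Reveal the sample one point at a time, and track the conditional probability that each hypothesis ends up isolated. Suppose that few points remain and that each of two hypotheses can still beat the other. Then their population distance far exceeds their empirical distance. Inserting points at which they differ preserves this situation and leads to far more probable samples, so the situation must be rare. Hence few hypotheses are serious contenders at any late time. An entropy inequality limits the rate at which new contenders appear, so an isolated hypothesis is already a contender when a fraction of order $\zeta^2/\Lambda$ of the sample is still hidden. This holds whichever block is hidden, and Finner's inequality combines the blocks into one list. The complete proof is in Appendix~\ref{app:short}.
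\end{proof}

\subsection{The Rival-Conditioned PAC-Bayes Certificate}

\begin{theorem}[Only Rivals Count]\label{thm:cert}
Fix a learner $\rho_S$ with density $r_S$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\cD^n$ and $\theta\sim\rho_S$, the following holds for all integers $K\ge100$ and all $\kappa>0$ simultaneously. If $\mu(T_K(\theta))\le\kappa$ and
\begin{equation}\label{eq:cond}
\ln\big(\kappa\,r_S(\theta)\big)+2\ln\big(2+|\ln\kappa|\big)+\ln\frac1\delta\le K,
\end{equation}
then
\begin{equation}\label{eq:cert}
\kl\big(\Rh(\theta)\,\|\,R(\theta)\big)\le\frac{CK}{n}.
\end{equation}
The same is true with the smaller set $U_{\sqrt K/3,\,420K}(\theta)$ in place of $T_K(\theta)$.
\end{theorem}

The proof is in Appendix~\ref{app:cert}. When $\kappa=\mu(T_K(\theta))$, the quantity $\kappa\,r_S(\theta)$ is the density of the learner at $\theta$ relative to $\mu$ conditioned on the rivals of $\theta$. So the prior may be localized using both the training sample and the trained hypothesis.

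\subsection{Calibration without Multiplicity Correction}

Call $h$ \emph{wrong} if it is not the unique minimizer of $R$, that is, if $R(g)\le R(h)$ for some $g\ne h$.

\begin{theorem}[The DP Posterior Is Rarely Confidently Wrong]\label{thm:cal}
Let $\Theta$ be countable. For all $n$ and $\cD$:
\begin{enumerate}
\item[(i)] For $\zeta\ge0$ and $t>0$,
\[
\PP\big(\text{some wrong $h$ $(\zeta,t)$-beats every $g\neq h$}\big)\le2\bar\Phi(\zeta)+Ct^{-1/8}.
\]
\item[(ii)] For $\delta\in(0,1/2)$, $\tau>0$, $\alpha\ge0$ and every $F_0$,
\[
\PP\Big(\text{some wrong $h$ has }\inf_{g\ne h}\Qn\big(P\ell_g>P\ell_h+\tau/n\big)\ge1-\delta\Big)\le2\delta+C\Big(\frac{1+\alpha}{\tau}\Big)^{1/8}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Theorem~\ref{thm:short} replaces $\Theta$ by a finite class whose size depends only on $\zeta$ and $t$. On that class, empirical variances are reliable and the loss sums are nearly Gaussian. The Gaussian rank verification inequality then gives $2\bar\Phi(\zeta)$. Part (ii) follows from Lemma~\ref{lem:dp}. The complete proof is in Appendix~\ref{app:cal}.
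\end{proof}

Part (ii) asks only for pairwise confidence. It therefore covers the case in which $h$ beats all competitors at once, by $\tau/n$, under a $1-\delta$ fraction of posterior draws. The level $\delta$ is not divided by the number of competitors.

\section{The Structure of the Rival Set and Sharpness}

\paragraph{Recovering the Classical Bound.}
If $\mu$ is a probability measure, then $\kappa=1$ is always admissible. Theorem~\ref{thm:cert} then gives \eqref{eq:classical} up to constants, without the term $\ln n$.

\paragraph{Invariance to the Rest of the Class.}
Take counting measure, for instance on networks with finite-precision weights, so that $r_S\le1$. If the trained hypothesis has at most $k$ rivals at a level $K\ge C\ln(2k/\delta)$, then \eqref{eq:cert} holds. Adding any number of non-rivals to the class leaves this certificate unchanged. The same additions send the divergence from a uniform prior to infinity, and likewise the divergence from its Gibbs tilt at any fixed temperature.

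\paragraph{Continuous Weights and Volume Ratios.}
Let $v(s)=\mu\{\Rh\le s\}$, suppose $0<v(s)<\infty$, and draw $\theta$ from $\mu$ conditioned on $\{\Rh\le s\}$. Since $a_{hg}^2\le\ell_h+\ell_g$ and $\zeta\sqrt V\le V/3+3\zeta^2/4$, every $g\in U_{\sqrt K/3,\,420K}(\theta)$ has $\Rh(g)\le2s+631K/n$. We may therefore take $\kappa=v(2s+631K/n)$, and the leading term of \eqref{eq:cond} becomes
\[
\ln\frac{v(2s+631K/n)}{v(s)}\qquad\text{in place of the classical}\qquad\ln\frac1{v(s)} .
\]
A factor common to both volumes cancels, even if it is exponentially small in the number $D$ of parameters. It survives only in the second term of \eqref{eq:cond}, where it contributes $O(\ln D)$.

\paragraph{Optimality.}
Proposition~\ref{prop:memo} shows that the margin in Theorem~\ref{thm:cal}(ii) cannot be removed. The two main quantitative features of our results cannot be improved either.

\begin{proposition}[Sharpness]\label{prop:sharp}
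\leavevmode
\begin{enumerate}
\item[(i)] Let $1\le\zeta\le\sqrt\Lambda/4$, $t\ge0$ and $\kappa=1$. There are $n$, $\cD$ and a finite class with counting measure for which every $\Theta^*$ satisfying the second inequality of \eqref{eq:short} has at least $\frac12\lfloor\exp(\Lambda^2/(16\zeta^2))\rfloor$ elements.
\item[(ii)] For fixed $\delta$, $\tau$ and $\alpha$, there are $\cD$ and a class of two hypotheses for which the probability in Theorem~\ref{thm:cal}(ii) tends to $2\delta$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\section{Discussion and Related Work}

\begin{table}[ht]
\centering\small
\caption{Guarantees that an empirical winner is the population winner among $M$ candidates.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Framework & Data model & Critical value & Range of $M$\\
\midrule
Union bound & bounded losses & grows with $M$ & $\ln M\ll n$\\
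Bootstrap of maxima \citep{cck} & moment conditions & grows with $M$ & $\ln M\ll n^{c}$\\
\citet{hung} & exponential families & uncorrected & finite\\
\citet{sood} & Gaussian, known covariance & uncorrected & finite\\
Theorem~\ref{thm:cal} & bounded losses & uncorrected & unrestricted\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with Localized and Data-Dependent Priors.}
The idea of localizing the prior is due to \citet{catoni}, who tilts it exponentially by the risk. \citet{dr} justify data-dependent priors through differential privacy. \citet{mmp} evaluate the complexity of a Gibbs posterior by integrating its training error over all higher temperatures. With exponential tilts, sufficiently many poor hypotheses still dominate the normalizing constant. Theorem~\ref{thm:cert} uses a hard cutoff, adapted to the empirical variance of each pair, and gives weight zero to everything beyond it.

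\paragraph{Comparison with Shell Bounds and Local Complexities.}
Shell bounds \citep{lm} count hypotheses at every level of training error. Empirical local Rademacher bounds \citep{bbm,kolt} require control at all radii above a fixed point. Locally simultaneous inference \citep{zrnic} corrects only for plausible winners, but identifies them with a confidence region valid for the whole class. Theorem~\ref{thm:short} shows that the innermost shell suffices. The closest earlier idea that we know is the large margin mechanism of \citet{chs} for private selection, whose accuracy depends on the number of near-maximizers and not on the number of candidates. Its margins are measured against worst-case sensitivity, so the problem of misleading empirical variances does not arise there. The conclusion of Theorem~\ref{thm:short} is a form of list replicability \citep{cmy}, obtained here from a condition that can be checked on one sample.

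\paragraph{Connection to Rank Verification and Bootstrap Support.}
That a winner can be verified without a multiplicity correction was discovered by \citet{gm}. It was extended to a class of exponential families by \citet{hung} and to Gaussian vectors with any covariance by \citet{sood}; see Table~\ref{tab}. Our Lemma~\ref{lem:gauss} belongs to this line and is not claimed as new. The new step is the reduction of an arbitrary class to that lemma, in a regime where no Gaussian approximation over the class is available. Reading resampling frequencies as confidence in a selected model goes back to \citet{fels}, and \citet{ehh} explained its Bayesian meaning. \citet{lacoste} use the Dirichlet posterior of the risk minimizer to build ensembles. To our knowledge, Theorem~\ref{thm:cal} is the first frequentist guarantee for such posterior probabilities that is uniform over all classes and distributions.

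\section{Conclusion and Open Directions}

The DP posterior does not prevent a learner from memorizing. It does identify the hypotheses that must be paid for, namely the rivals of the trained one. When the posterior singles out one winner by a margin, its confidence is correct up to the factor $2$ and a term that vanishes with the margin, however large the class.

\paragraph{Limitations.}
\begin{enumerate}
\item \textbf{Constants.} The proof gives a constant of order $10^6$ in \eqref{eq:cert}. We make no numerical claim on any benchmark.
\item \textbf{Computation.} The rival mass is determined by the data, but bounding it for a deep network is a hard volume computation. It can also be large, as it must be when the network fits random labels.
\item \textbf{Discreteness.} Theorem~\ref{thm:cal} concerns exact selection from a countable class. For continuous weights, the applicable statements are Theorems~\ref{thm:short} and~\ref{thm:cert}.
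\end{enumerate}

\paragraph{Open Directions.}
We do not expect the exponent $1/8$ to be optimal. It is open whether a margin depending only on $\delta$ and $\alpha$ gives the bound $2\delta$ with no remainder, and whether the results extend to unbounded losses.

\appendix
\section{Complete Proofs}

\subsection{Proof of Proposition~\ref{prop:memo} (Memorization)}\label{app:memo}

Let $N\ge n^2/\eta$ and $\cZ=\{0,1,\dots,N\}$. Let $\cD$ be uniform on $\{1,\dots,N\}$ and let $F_0=\delta_0$. Every hypothesis has loss $0$ at the point $0$. On $\{1,\dots,N\}$, one hypothesis has constant loss $1/2$, and for each $n$-element subset $E$ a hypothesis $h_E$ has loss $\one\{z\notin E\}$. These are absolute losses of predictors when all labels equal $1$.

With probability at least $1-n^2/N$, the sample points are distinct and form a set $E$. By \eqref{eq:dp}, $P$ is then supported on $E\cup\{0\}$ and charges every point of $E$. So $P\ell_{h_E}=0$, while $P\ell_g>0$ for every other $g$. Finally, $R(h_E)=1-n/N\ge1-\eta$. \qed

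\subsection{Proof of Lemma~\ref{lem:dp} (Posterior Lower Tails)}\label{app:dp}

Write $a_i=a_{hg}(z_i)$, $\|a\|^2=\sum_ia_i^2$ and $W=\sum_{i\ge1}w_i$. By \eqref{eq:dp},
\begin{equation}\label{eq:Pa}
P\ell_g-P\ell_h\le\frac{\big(w_0+\sum_iw_ia_i\big)_+}{W}.
\end{equation}
In both parts we know that $\sum_ia_i\le\zeta\|a\|+t$.

\paragraph{Part (i).}
Here $\zeta=\sqrt K/3$ and $t=420K$. Let $\lambda=\min\{1/2,(\zeta+3)/\|a\|\}$. Consider the tilted law under which each $w_i$, $i\ge1$, is exponential with mean $1-\lambda a_i\in[1/2,3/2]$. Since $x-1-\ln x\le(x-1)^2$ on this interval, its relative entropy to the original law is at most $\lambda^2\|a\|^2\le(\zeta+3)^2\le0.41K$.

Under the tilted law, $\sum_iw_ia_i$ has mean $\sum_ia_i-\lambda\|a\|^2$ and standard deviation at most $\frac32\|a\|$. By Chebyshev's inequality, with probability at least $3/4$,
\[
\sum_iw_ia_i\le t+(\zeta+3)\|a\|-\lambda\|a\|^2\le t+\tfrac12(\zeta+3)^2\le421K .
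\]
Markov's inequality gives $w_0\le10\alpha$ with probability at least $9/10$. Also $W\ge n/20$ with probability at least $9/10$. Indeed, $2W$ dominates a $\mathrm{Gamma}(n,1)$ variable, which falls below $n/10$ with probability at most $1/10$ (directly for $n=1$, and by Chernoff's bound for $n\ge2$).

By \eqref{eq:Pa}, the event in the definition of $T_K(h)$ has tilted probability at least $1/2$. If $q$ is its original probability, data processing gives $\frac12\ln(1/q)-\ln2\le0.41K$. Hence $q\ge e^{-K}$.

\paragraph{Part (ii).}
Here $t=\tau/8$. The claim is trivial unless $1+\alpha\le\tau<n$. In that case, $W\ge n/2$ and $w_0\le\tau/4$ except with probability $4/n+4\alpha/\tau\le4(1+\alpha)/\tau$. By \eqref{eq:Pa}, it suffices to show
\[
\PP\Big(\sum_iw_ia_i\le2t\Big)\ge\PP\Big(\sum_i(w_i-1)a_i\le t-\zeta\|a\|\Big)\ge\bar\Phi(\zeta)-\frac{C}{\sqrt t}.
\]
The first inequality holds by hypothesis. For the second there are three cases. If $\|a\|\ge\sqrt t$, use the Berry--Esseen theorem and $\sum_i|a_i|^3\le\|a\|^2$. If $\|a\|<\sqrt t$ and $\zeta\le\sqrt t/2$, Chebyshev's inequality gives probability at least $1-4/t$. If $\zeta>\sqrt t/2$, then $\bar\Phi(\zeta)\le C/\sqrt t$. \qed

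\subsection{Proof of Theorem~\ref{thm:short} (The Shortlist)}\label{app:short}

Rescale $\mu$ so that $\kappa=1$. If $n\le t$, no hypothesis beats another. We then take $\Theta^*=\Theta$ if $\mu(\Theta)\le1$, and $\Theta^*=\emptyset$ otherwise. So assume $n>t$, and set
\[
L=\lceil20\Lambda\rceil,\qquad r_*=2L+3,\qquad b=\lceil44L/\zeta^2\rceil,\qquad m_0=\max\{1,\lfloor n/b\rfloor\}.
\]
Then $L\ge20$, $\zeta^2\le L/20$, $t\ge10L$, $b\le45L/\zeta^2$ and $m_0\le n/2$. For $0\le m\le m_0$ put
\[
u_m=\sqrt{m/m_0},\qquad \varepsilon_m=e^{-L}u_m .
\]

\paragraph{Relaxed events.}
For a tuple $X$ of points, let $V_{hg}(X)=\sum_{z\in X}a_{hg}(z)^2$. For integers $0\le r\le r_*$, define subsets of $\cZ^n$ by
\[
B^r_{hg}=\Big\{S:\sum_{z\in S}a_{hg}(z)>\zeta\sqrt{(V_{hg}(S)-r)_+}+t-2r\Big\},
\qquad
A^r_h=\big\{S:\mu\{g:S\notin B^r_{hg}\}\le1\big\}.
\]
Thus $A_h^0$ is the event that $h$ is isolated. These sets are invariant under permutations of $S$, and they are jointly measurable by Tonelli's theorem. We use three facts.
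\begin{enumerate}
\item[(F1)] Let $r<r_*$, and let $S'$ differ from $S$ in at most one point. Then $S\in B^r_{hg}$ implies $S'\in B^{r+1}_{hg}$, because the sum moves by at most $2$ and $V_{hg}$ by at most $1$. Hence $S\in A^r_h$ implies $S'\in A^{r+1}_h$.
\item[(F2)] On $B^r_{hg}$ we have $\sum_{z\in S}a_{hg}(z)>\zeta\sqrt{V_{hg}(S)}+t/2$, because $2r_*+\zeta\sqrt{r_*}\le5L\le t/2$.
\item[(F3)] For every $S$, $\mu\{h:S\in A^r_h\}\le1$. Indeed, by (F2), each such $h$ lies in a sublevel set $\{g:\Rh(g)\le\Rh(h)\}$ of mass at most $1$. The union of these sublevel sets is a countable increasing union.
\end{enumerate}

\paragraph{Step 1: There are few contenders at each late time.}
Fix $1\le m\le m_0$, let $X=(z_1,\dots,z_{n-m})$, and define the set of \emph{contenders}
\[
H_m=\{h:\PP(A_h^1\mid X)\ge\varepsilon_m\}.
\]
Conditional probabilities are always computed by integrating out the missing points. They are therefore defined for every $X$ and symmetric in its entries. We claim that
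\begin{equation}\label{eq:few}
\E\,\mu(H_m)\le5 .
\end{equation}
Call the pair $(h,g)$ \emph{$r$-contested} at $X$ if
\[
\PP(A^r_h\cap B^r_{hg}\mid X)\ge\varepsilon_m/2\quad\text{and}\quad\PP(A^r_g\cap B^r_{gh}\mid X)\ge\varepsilon_m/2 .
\]
For a fixed pair, write $a=a_{hg}$, $V=V_{hg}$ and $\sigma^2=\cD a^2$.

\smallskip\noindent\emph{(a) A contested pair has misleading empirical variance.} We show that if $(h,g)$ is $r$-contested at $X$ for some $r\le r_*$, then
\begin{equation}\label{eq:far}
\frac{V(X)}{n-m}<\frac{u_m}{e}\,\sigma^2 .
\end{equation}
Let $Y$ be the sum of $a-\cD a$ over the $m$ missing points, and let $y=\zeta\sqrt{V(X)}+t/2$. Given $X$, the sum of $a$ over $S$ is $Y$ plus a constant. By (F2), this sum exceeds $y$ on $B^r_{hg}$ and is below $-y$ on $B^r_{gh}$. Whatever the sign of the constant, one of these events forces $|Y|>y$. Hence
\begin{equation}\label{eq:big}
\PP(|Y|>y\mid X)\ge\varepsilon_m/2 .
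\end{equation}
If $m_0=1$, this is impossible because $|Y|\le2$. So assume $m_0\le n/b$, and suppose that \eqref{eq:far} fails. Using $m=u_m^2m_0$ and $n-m\ge n/2$,
\[
\operatorname{Var}Y\le m\sigma^2\le\frac{e\,m\,V(X)}{u_m(n-m)}\le\frac{2e\,u_mV(X)}{b}.
\]
Put $\lambda=2L/y\le1/2$. Since $y^2\ge\zeta^2V(X)$, we get $\lambda^2\operatorname{Var}Y\le8eL^2u_m/(b\zeta^2)\le u_mL/2$. The summands of $Y$ are bounded by $2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Thus $\E[\cosh(\lambda Y)\mid X]\le e^{u_mL/2}$. By Markov's inequality and convexity,
\[
\PP(|Y|>y\mid X)\le\frac{e^{u_mL/2}-1}{\cosh(2L)-1}\le\frac{u_me^{L/2}}{e^{2L}/4}<\frac{\varepsilon_m}{2}.
\]
This contradicts \eqref{eq:big} and proves \eqref{eq:far}. In particular, a pair with $\sigma=0$ is never contested.

\smallskip\noindent\emph{(b) Contested pairs are rare.} Fix a pair with $\sigma>0$, and let $I_r(X)$ indicate that it is $r$-contested at $X$. Obtain $X'$ from $X$ by replacing the first point with an independent $z'\sim\cD$. For $r<r_*$, (F1) gives $I_r(X)\le I_{r+1}(X')$. Therefore
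\[
\E I_r(X)=\E\Big[I_r(X)\frac{a(z')^2}{\sigma^2}\Big]
\le\E\Big[I_{r+1}(X')\frac{a(z')^2}{\sigma^2}\Big]
=\E\Big[I_{r+1}(X')\frac{V(X')}{(n-m)\sigma^2}\Big]
\le\frac{u_m}{e}\,\E I_{r+1}(X).
\]
The first equality uses independence. The second uses the symmetry of $I_{r+1}$ and the exchangeability of the entries of $X'$. The last inequality is \eqref{eq:far}.

By (F3) and Markov's inequality, the hypotheses $h$ with $\PP(A_h^{r_*}\mid X)\ge\varepsilon_m/2$ have mass at most $2/\varepsilon_m$. So the $r_*$-contested pairs have $\mu\otimes\mu$-mass at most $4/\varepsilon_m^2$. Iterating the last display and integrating over pairs gives
\begin{equation}\label{eq:rare}
\E\,(\mu\otimes\mu)\{\text{$1$-contested pairs}\}\le\Big(\frac{u_m}{e}\Big)^{2L+2}\frac{4e^{2L}}{u_m^2}\le1 .
\end{equation}

\smallskip\noindent\emph{(c) Most pairs of contenders are contested.} Let $h\in H_m$. By the definition of $A_h^1$,
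\[
\int\PP(A^1_h\setminus B^1_{hg}\mid X)\,d\mu(g)\le\PP(A^1_h\mid X).
\]
Hence $\PP(A^1_h\cap B^1_{hg}\mid X)\ge\frac12\PP(A_h^1\mid X)\ge\varepsilon_m/2$ for all $g$ outside a set of mass at most $2$. Let $N=\mu(H_m)$, which is at most $1/\varepsilon_m$ by (F3). The pairs in $H_m\times H_m$ that are not $1$-contested have mass at most $4N$. With \eqref{eq:rare}, this gives $(\E N)^2\le\E N^2\le4\E N+1$, and \eqref{eq:few} follows.

\paragraph{Step 2: Isolated hypotheses become contenders early.}
Let $p_m=p_m(h)=\PP(A^0_h\mid z_1,\dots,z_{n-m})$. We claim that
\begin{equation}\label{eq:early}
\int\PP\big(A_h^0\cap\{p_{m_0}(h)<e^{-L}\}\big)\,d\mu(h)\le40Le^{-L}.
\end{equation}
Define $\psi_0=0$ and, for $\varepsilon>0$,
\[
\psi_\varepsilon(p)=\int_0^p\min\big\{1,\,(\ln(e\varepsilon/x))_+\big\}\,dx .
\]
This function is concave and equals $p$ on $[0,\varepsilon]$. Its second derivative is $-1/p$ on $(\varepsilon,e\varepsilon)$ and zero elsewhere. Also $0\le\partial_\varepsilon\psi_\varepsilon(p)\le(e-1)\one\{p>\varepsilon\}$. The probability in \eqref{eq:early} equals $\E[p_{m_0}\one\{p_{m_0}<\varepsilon_{m_0}\}]$, so it is at most
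\begin{equation}\label{eq:tele}
\E\psi_{\varepsilon_{m_0}}(p_{m_0})
=\sum_{m=1}^{m_0}\E\big[\psi_{\varepsilon_m}(p_m)-\psi_{\varepsilon_m}(p_{m-1})\big]
+\sum_{m=1}^{m_0}\E\big[\psi_{\varepsilon_m}(p_{m-1})-\psi_{\varepsilon_{m-1}}(p_{m-1})\big].
\end{equation}

\smallskip\noindent\emph{The second sum.} Its $m$th term is at most $(e-1)(\varepsilon_m-\varepsilon_{m-1})\,\PP(p_{m-1}>\varepsilon_{m-1})$. For $m\ge2$, the last event implies $h\in H_{m-1}$, because $A_h^0\subseteq A_h^1$. For $m=1$, it is $A_h^0$. By \eqref{eq:few} and (F3), the integral of the second sum over $h$ is at most $5(e-1)e^{-L}$.

\smallskip\noindent\emph{The first sum.} Condition on $X=(z_1,\dots,z_{n-m})$. Write $\varepsilon=\varepsilon_m$ and $p=p_m$, and let $q=p_{m-1}$, viewed as a function of the next point. Then $\E q=p$, and we may assume $p>0$. By (F1), $q\le\PP(A_h^1\mid X)$ for every value of the next point. If $h\notin H_m$, then $p$ and $q$ lie in $[0,\varepsilon]$, where $\psi_\varepsilon$ is linear, and the term vanishes.

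Otherwise, let $\beta(x)=x\ln x-x+1$. Taylor's formula gives
\[
\psi_\varepsilon(p)+\psi_\varepsilon'(p)(q-p)-\psi_\varepsilon(q)
=\int_p^q\frac{q-x}{x}\,\one\{\varepsilon<x<e\varepsilon\}\,dx
\le\min\{p,e\varepsilon\}\,\beta(q/p).
\]
To check the inequality when $p\le e\varepsilon$, drop the indicator. When $p>e\varepsilon$, the integral vanishes unless $q<e\varepsilon$. In that case it is at most $e\varepsilon\,\beta(q/(e\varepsilon))\le e\varepsilon\,\beta(q/p)$, because $\beta$ decreases on $[0,1]$.

The law of the $m$ missing points conditioned on $A_h^0$ has relative entropy $\ln(1/p)$ to $\cD^m$. By symmetry, each of its marginals has density $q/p$. Relative entropy to a product measure is superadditive, so $\E\beta(q/p)\le\ln(1/p)/m$. Since $e\varepsilon\le1/e$,
\[
\psi_\varepsilon(p)-\E\psi_\varepsilon(q)\le\frac{\min\{p,e\varepsilon\}\ln(1/p)}{m}\le\frac{e\varepsilon\ln(1/\varepsilon)}{m}.
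\]
By \eqref{eq:few}, the integral of the first sum in \eqref{eq:tele} over $h$ is therefore at most
\[
5e\sum_{m=1}^{m_0}\frac{\varepsilon_m\ln(1/\varepsilon_m)}{m}
\le5e\cdot e^{-L}\int_0^1\frac{L+\frac12\ln(1/x)}{\sqrt x}\,dx=10e(L+1)e^{-L}.
\]
Adding the two bounds proves \eqref{eq:early}.

\paragraph{Step 3: Combining the blocks.}
Cover $\{1,\dots,n\}$ by $k=\lceil n/m_0\rceil$ blocks of size $m_0$, allowing overlaps. Then $2\le k\le2b$. Let $E_j(h)$ be the event that the conditional probability of $A_h^0$, given the points outside block $j$, is at least $e^{-L}$. By symmetry, $q_h=\PP(E_j(h))$ does not depend on $j$. By \eqref{eq:few}, $\int q_h\,d\mu\le5$.

We use the inequality of \citet{finner}: if $f_1,\dots,f_k$ are nonnegative functions of independent variables, and each variable enters at most $d$ of them, then $\E\prod_jf_j\le\prod_j(\E f_j^d)^{1/d}$. Each sample point is omitted by at least one $E_j(h)$, so
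\[
\PP\Big(\bigcap_{j=1}^kE_j(h)\Big)\le q_h^{k/(k-1)}.
\]
Define $\Theta^*=\{h:q_h\ge e^{-Lk}\}$. By Markov's inequality,
\[
\mu(\Theta^*)\le5e^{Lk}\le5\exp(90L^2/\zeta^2)\le\exp(40000\,\Lambda^2/\zeta^2).
\]
For $h\notin\Theta^*$ we have $\PP(A_h^0)\le q_he^{-L}+\sum_j\PP(A_h^0\setminus E_j(h))$. Integrate over $h$, and use \eqref{eq:early} and $\zeta^{-2}\le e^{2\Lambda}$:
\[
\int_{\Theta\setminus\Theta^*}\PP(A_h^0)\,d\mu(h)\le(5+80bL)e^{-L}\le3605L^2e^{2\Lambda-L}\le e^{-\Lambda}.
\]
The last step uses $20\Lambda\le L\le21\Lambda$ and $\Lambda\ge1$. This proves \eqref{eq:short}. \qed

\subsection{Proof of Theorem~\ref{thm:cert} (The Certificate)}\label{app:cert}

By Lemma~\ref{lem:dp}(i), it suffices to treat the sets $U_{\sqrt K/3,\,420K}$. Fix integers $K\ge100$ and $j\in\mathbb Z$. Apply Theorem~\ref{thm:short} with $\Lambda=2K$, $\zeta=\sqrt K/3$, $t=420K$ and $\kappa=e^j$. It gives a fixed set $\Theta^*$ of mass at most $e^{j+C_1K}$, where $C_1$ is universal. Let
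\[
G_{K,j}=\big\{h:\ h\text{ is $e^j$-isolated and }n\,\kl(\Rh(h)\,\|\,R(h))>(C_1+2)K\big\}.
\]
For each fixed $h$, the Chernoff--Hoeffding bound gives $\PP(n\,\kl(\Rh(h)\,\|\,R(h))>x)\le2e^{-x}$. Use this inside $\Theta^*$ and \eqref{eq:short} outside it. We obtain $\E\mu(G_{K,j})\le3e^{j-2K}$. Consequently,
\[
\PP\Big(\theta\in G_{K,j},\ r_S(\theta)\le\frac{\delta e^{K-j+1}}{(1+|j|)^2}\Big)
\le\frac{\delta e^{K-j+1}}{(1+|j|)^2}\,\E\mu(G_{K,j})\le\frac{3\delta e^{1-K}}{(1+|j|)^2}.
\]
These probabilities sum to less than $\delta$ over $K\ge100$ and $j\in\mathbb Z$.

Suppose that none of these events occurs, and that $(K,\kappa)$ satisfies the hypotheses of the theorem. Take $j=\lceil\ln\kappa\rceil$. Then $\theta$ is $e^j$-isolated, $\kappa\ge e^{j-1}$ and $2+|\ln\kappa|\ge1+|j|$. So \eqref{eq:cond} gives $r_S(\theta)\le\delta e^{K-j+1}/(1+|j|)^2$. Hence $\theta\notin G_{K,j}$, which is \eqref{eq:cert}. \qed

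\subsection{Proof of Theorem~\ref{thm:cal} (Calibration)}\label{app:cal}

We first record the Gaussian case, in the tradition of \citet{gm} and \citet{sood}.

\begin{lemma}\label{lem:gauss}
Let $(Y_h)$ be a finite Gaussian vector, possibly degenerate, and let $\zeta\ge0$. Call $h$ wrong if $\E Y_g\le\E Y_h$ for some $g\neq h$. The probability that some wrong $h$ satisfies $Y_g-Y_h>\zeta\sqrt{\operatorname{Var}(Y_g-Y_h)}$ for all $g\ne h$ is at most $2\bar\Phi(\zeta)$.
\end{lemma}

\begin{proof}
Write $Y$ as an affine function of a standard Gaussian vector $\xi$. The cells $O_h=\{\xi:Y_g>Y_h\text{ for all }g\ne h\}$ are open, convex and disjoint. The event for $h$ implies that the closed ball of radius $\zeta$ about $\xi$ lies in $O_h$.

If $h$ is wrong and $O_h$ is nonempty, then $O_h\subseteq\{\langle\xi,v\rangle>0\}$ for some unit vector $v$. Condition on the component of $\xi$ orthogonal to $v$. In the coordinate $\langle\xi,v\rangle$, the cell is empty or an interval $(l,l')$ with $l\ge0$, and the event for $h$ lies in $(l+\zeta,l')$. By log-concavity of $\bar\Phi$,
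\[
\frac{(\bar\Phi(l+\zeta)-\bar\Phi(l'))_+}{\bar\Phi(l)-\bar\Phi(l')}\le\frac{\bar\Phi(l+\zeta)}{\bar\Phi(l)}\le2\bar\Phi(\zeta).
\]
So the event for $h$ has probability at most $2\bar\Phi(\zeta)\PP(O_h)$. Sum over $h$.
\end{proof}

\paragraph{Part (i): reduction to a finite class.}
Put $\eta=t^{-1/8}$ and $\Lambda=2\ln(1/\eta)$. We may assume that $t$ exceeds a large universal constant. If $\zeta<5\eta$, the claim is trivial. If $\zeta>\sqrt\Lambda$, we lower $\zeta$ to $\sqrt\Lambda$; this enlarges the event, and $\bar\Phi(\sqrt\Lambda)\le\eta$. So assume $5\eta\le\zeta\le\sqrt\Lambda$.

Apply Theorem~\ref{thm:short} with counting measure and $\kappa=1$. Except with probability $\eta^2$, a hypothesis that beats all others lies in $\Theta^*$. Let $\Theta_1$ be the set of wrong members of $\Theta^*$, which we may assume is nonempty. Form $\Theta_2\supseteq\Theta_1$ by adding, for each $h\in\Theta_1$, one $g\ne h$ with $R(g)\le R(h)$. Then $M=|\Theta_2|\ge2$ and $\ln M\le C\Lambda^2/\zeta^2$.

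Let $\sigma_{hg}^2=\cD a_{hg}^2$ and $x_0=\ln(M^2/\eta)$. By the multiplicative Chernoff bound, except with probability $\eta$, all pairs in $\Theta_2$ satisfy
\[
\sqrt{V_{hg}(S)}\ge\sigma_{hg}\sqrt n-\sqrt{2x_0}.
\]
Here $\zeta\sqrt{2x_0}\le C\Lambda\le t/2$. For $h\in\Theta_1$ and $g\in\Theta_2\setminus\{h\}$, define
\[
s_{hg}=\sigma_{hg}\sqrt n+\frac{t}{2\zeta},\qquad
y_{hg}=\frac1{s_{hg}}\sum_ia_{hg}(z_i),\qquad
\Gamma(y)=\max_h\min_gy_{hg}.
\]
The probability in part (i) is then at most $\PP(\Gamma(y)>\zeta)+2\eta$. The vector $y-\E y$ is a sum of $n$ i.i.d.\ centered vectors. Their coordinates have variance at most $1/n$ and are bounded by $\omega=4\zeta/t$.

\paragraph{Part (i): Gaussian approximation.}
We use Lindeberg's method with a soft maximum, as in \citet{chat}, together with the stability of its derivatives, as in \citet{cck}. Let $\gamma=(\ln M)/\eta$ and
\[
F_h(y)=-\frac1\gamma\ln\sum_ge^{-\gamma y_{hg}},\qquad F(y)=\frac1\gamma\ln\sum_he^{\gamma F_h(y)} .
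\]
Then $|F-\Gamma|\le\eta$. The gradient $\nu(y)=\nabla F(y)$ is a probability vector on pairs $(h,g)$, and
\begin{equation}\label{eq:stab}
\nu_{hg}(y+x)\le e^{4\gamma\|x\|_\infty}\nu_{hg}(y).
\end{equation}
Differentiate along a direction $x$. The $j$th derivative of $F_h$ is $(-\gamma)^{j-1}$ times the $j$th cumulant of $x_{hg}$ under $\nu(g\mid h)$. With moments taken under the marginal law of $h$,
\begin{gather*}
F'=\E_\nu F_h',\qquad F''=\E_\nu F_h''+\gamma\operatorname{Var}_\nu F_h',\\
F'''=\E_\nu F_h'''+3\gamma\operatorname{Cov}_\nu(F_h',F_h'')+\gamma^2\,\E_\nu(F_h'-F')^3 .
\end{gather*}
H\"older's inequality gives $|F^{(j)}|\le C\gamma^{j-1}\sum_{h,g}\nu_{hg}|x_{hg}|^j$ for $j\le3$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $\zeta-2\eta$, equals $1$ above $\zeta-\eta$, and has $|\chi^{(j)}|\le C\eta^{-j}$ for $j\le3$. Put $f=\chi\circ F$, so that
\[
\one\{\Gamma>\zeta\}\le f\le\one\{\Gamma>\zeta-3\eta\}.
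\]
We have $\gamma\omega\le C\Lambda^2\eta^6\le1$. By \eqref{eq:stab}, if $\|x\|_\infty\le2\omega$, then the second-order Taylor remainder of $f$ at any point $y'$ with increment $x$ is at most
\[
C\gamma^2\eta^{-1}\omega\sum_{h,g}\nu_{hg}(y')\,x_{hg}^2 .
\]

Replace the $n$ summands of $y-\E y$, one at a time, by $(x'+x'')/\sqrt2$, where $x'$ and $x''$ are fresh independent copies of a summand. The first two moments match, and the expansion point is independent of the increment. So each replacement changes $\E f$ by at most $C\gamma^2\omega/(\eta n)$. The result is a sum of $2n$ i.i.d.\ vectors whose coordinates have variance at most $1/(2n)$ and are bounded by $\omega/\sqrt2$.

Repeat this procedure indefinitely. The errors form a geometric series, and the sums converge in law to a Gaussian vector. Including the mean, its coordinates are $\tilde y_{hg}=(Y_g-Y_h)/s_{hg}$, where $Y$ is Gaussian with the mean and covariance of $(n\Rh(h))_{h\in\Theta_2}$. Therefore
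\[
|\E f(y)-\E f(\tilde y)|\le\frac{C\gamma^2\omega}{\eta}\le\frac{C\Lambda^4}{\zeta^3\eta^3t}\le C\Lambda^4\eta^2\le C\eta .
\]
Since $s_{hg}^2\ge\operatorname{Var}(Y_g-Y_h)$, Lemma~\ref{lem:gauss} gives $\E f(\tilde y)\le2\bar\Phi(\zeta-3\eta)\le2\bar\Phi(\zeta)+3\eta$. This proves part (i).

\paragraph{Part (ii).}
Let $\varepsilon=C\sqrt{(1+\alpha)/\tau}$ be the error term of Lemma~\ref{lem:dp}(ii). The claim is trivial if $\tau<1+\alpha$ or $\delta+2\varepsilon\ge1/2$. Otherwise, choose $\zeta>0$ with $\bar\Phi(\zeta)=\delta+2\varepsilon$. By that lemma, a hypothesis satisfying the posterior condition $(\zeta,\tau/8)$-beats every competitor. Part (i) bounds the probability by $2\delta+4\varepsilon+C\tau^{-1/8}$, which gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp} (Sharpness)}\label{app:sharp}

Let $\cD$ be uniform on $\{0,1\}^M$, and let $\ell_h(z)$ be the $h$th coordinate of $z$.

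\paragraph{Part (i).}
Take $M=\lfloor\exp(\Lambda^2/(16\zeta^2))\rfloor$. As $n\to\infty$, the probability that some hypothesis beats all others converges to the probability that the two largest of $M$ independent standard normal variables differ by more than $\sqrt2\zeta$. Define $x\in[0,\sqrt{2\ln M}]$ by $\bar\Phi(x)=1/M$. The normal hazard rate at $s\ge0$ is at most $s+1$, so the limit is at least
\[
M\,\bar\Phi(x+\sqrt2\zeta)\Big(1-\frac1M\Big)^{M-1}\ge\exp\big(-1-\sqrt2\zeta(x+1)-\zeta^2\big)\ge e^{-3\Lambda/4}>2e^{-\Lambda}.
\]
Here we used $\sqrt2\zeta x\le\Lambda/2$, $1+\sqrt2\zeta+\zeta^2\le4\zeta^2\le\Lambda/4$ and $\Lambda\ge16$. All hypotheses are equally likely to be the winner. For large $n$, a list that misses the winner with probability at most $e^{-\Lambda}$ must therefore contain at least half of them.

\paragraph{Part (ii).}
Take $M=2$. The two risks are equal, so both hypotheses are wrong. The statistic $Z_n=\sum_ia_{12}(z_i)/\sqrt{V_{12}(S)}$ is asymptotically standard normal. By \eqref{eq:dp} and the central limit theorem for the weights, $\Qn(P\ell_2\le P\ell_1+\tau/n)-\bar\Phi(Z_n)\to0$ in probability. So the first hypothesis meets the posterior condition with probability tending to $\delta$, and by symmetry so does the second. The two events are disjoint because $\delta<1/2$. \qed

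\end{document}
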